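# Portfolio Optimization under Bounded Risk Aversion: A Coupling Theorem and the Boundary of Tractability

Claude

*Autonomous unpublished manuscript*

Almost stochastic dominance seeks rankings shared by all investors with realistic preferences. We study the rule that admits every investor whose risk aversion lies between two given functions. We prove that all such investors prefer a bounded return $X$ to a bounded return $Y$ if and only if one intermediate lottery can be reached in two ways: from $Y$ by gambles that the most risk-averse investor accepts, and from $X$ by gambles that the least risk-averse investor declines. With finitely many scenarios and a nonnegative lower bound, the dominance constraint then becomes an exact finite system of convex constraints. We also extend the rule to several attributes, under an Inada-type condition on the bounds. For finitely supported outcomes, the characterization survives if and only if a risk tolerance function determined by the bounds is convex. For nonnegative, computable and suitably regular bounds shared by all attributes, the same condition decides the complexity of portfolio optimization. If it holds, the problem can be solved within tolerance $\varepsilon$ in time polynomial in the data and $\log(1/\varepsilon)$. Otherwise it is NP-hard, even with a single asset.

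Key words: portfolio optimization; almost stochastic dominance; bounded risk aversion; coupling; conic programming; computational complexity

## 1. Introduction

A manager who invests for many clients rarely knows their utility functions. Stochastic dominance (SD) lets the manager choose among the portfolios that every admissible client prefers to a benchmark. When all risk-averse clients are admissible, the constraint is second-degree SD (SSD), which has linear formulations in scenario models (Dentcheva and Ruszczyński 2003, Kuosmanen 2004). The theorem of Strassen (1965) and Rothschild and Stiglitz (1970) explains why: it replaces the agreement of infinitely many investors by one coupling of the two returns. This coupling yields compact models for one attribute (Luedtke 2008) and for several (Armbruster and Luedtke 2015).

However, SSD gives a veto to investors with implausibly high risk aversion. Almost SD was introduced to remove such investors (Leshno and Levy 2002, Tzeng et al. 2013). Luo et al. (2024) developed the first method for optimizing a portfolio under almost second-degree SD, using successively finer discretizations. They also recall an objection to that rule (Luo and Tan 2020, Arvanitis et al. 2021). It restricts the variation of $u''$, so it retains all quadratic utilities and may exclude the logarithm. They leave optimization under rules that bound risk aversion itself (Huang et al. 2020, Liu and Meyer 2021) for future research.

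The two-sided rule of this kind admits every utility with $\underline r\le -u''/u'\le\bar r$. It goes back to Meyer (1977a), who compared two given distributions by optimal control. With a lower bound alone, it is SSD on a transformed scale (Diamond and Stiglitz 1974, Meyer 1977b). With both bounds, we know of neither a coupling characterization nor an exact finite portfolio model. There is a structural obstacle. Yang and Yang (2026) show that a Strassen-type coupling requires a utility class that is closed under pointwise minima. Meyer's class is not, because a kink violates the upper bound.

Transport methods have recently been developed for almost first-degree SD (Müller and Wiesel 2026). The work closest to ours is Bołbotowski and Bouchitté (2024). For functions whose Hessian lies between $-\mathrm{Id}$ and $\mathrm{Id}$, they prove a duality with a third distribution that dominates two given ones in convex order. We borrow two of their ideas: a free third marginal, and the use of an envelope in the dual problem. Here the curvature bounds depend on both wealth and marginal utility, and we find that such a duality can then hold or fail. Our contributions are as follows.

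- For one attribute, arbitrary continuous bounds and bounded returns, we prove that dominance is equivalent to the existence of an intermediate lottery, which we call a bridge. We construct it explicitly (Theorem 1).
- For several attributes, under an Inada-type condition, we prove that bridges characterize dominance between finitely supported outcomes exactly when a risk tolerance function is convex (Theorem 2). Constant bounds on absolute or relative risk aversion qualify.
- In these cases we obtain an exact finite portfolio model. Its constraints are convex when the lower bounds are nonnegative (Theorem 3).
- For nonnegative, computable and suitably regular common bounds, we prove that convexity of the risk tolerance separates polynomial-time solvability from NP-hardness when the number of attributes is part of the input (Theorem 4).

Section 2 defines the setting, and Section 3 presents the coupling theorems. Section 4 develops the optimization model and determines its complexity. Sections 5 and 6 discuss the results and conclude. Proofs are in Appendix A.

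## 2. Preliminaries

There are $n$ base assets and $T$ scenarios with probabilities $p_t>0$. An outcome has $d$ attributes. For $d=1$ it is a gross return. For $d\ge2$ it may list, for example, the values of a buy-and-hold portfolio at $d$ dates. Asset $i$ delivers $x_{itk}$ of attribute $k$ in scenario $t$. A portfolio $\lambda$ in the unit simplex $\Lambda$ has outcome $X_\lambda$, with realizations $x_{tk}(\lambda)=\sum_i\lambda_ix_{itk}$. The benchmark $Y$ equals $y_j\in\mathbb R^d$ with probability $q_j>0$, for $j=1,\dots,T_b$. All $x_{itk}$ and $y_{jk}$ lie in $[a,b]$.

For each attribute, let $\underline r_k<\bar r_k$ be continuous functions on an open interval $I_k\supset[a,b]$. Let $\underline u_k$ and $\bar u_k$ be utilities with positive derivatives and with absolute risk aversion $\underline r_k$ and $\bar r_k$. We write $\underline u(x)$ and $\bar u(x)$ for the corresponding vectors. We assume throughout the Inada-type condition

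$$\bar u_k'/\underline u_k'\ \text{ maps } I_k \text{ onto } (0,\infty).\tag{1}$$

It holds for constant absolute bounds on $\mathbb R$ and for constant relative bounds on $(0,\infty)$. For $d=1$ it costs nothing, because Theorem 1 shows that only the bounds on $[a,b]$ matter.

**Definition 1 (Dominance under bounded risk aversion).** Let $U$ be the set of nondecreasing functions on $\prod_kI_k$ that are concave as functions of $\underline u(x)$ and convex as functions of $\bar u(x)$. We write $X\succeq_UY$ if $\mathbb Eu(X)\ge\mathbb Eu(Y)$ for all $u\in U$.

For $d=1$ this is Meyer's rule, expressed through the comparison of Pratt (1964). For $d\ge2$ it is the extension that we propose, in the spirit of the matrix measure of Duncan (1977). By the chain rule, a nondecreasing $C^2$ function belongs to $U$ if and only if

$$\operatorname{diag}\big(\underline r_k(x_k)\,\partial_ku\big)\preceq-\nabla^2u\preceq\operatorname{diag}\big(\bar r_k(x_k)\,\partial_ku\big).\tag{2}$$

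Such an investor accepts a gamble if each $\bar u_k$ accepts its component, and declines it if each $\underline u_k$ does. The class contains all sums of admissible one-attribute utilities, as well as nonadditive ones. For relative bounds $0$ and $\gamma$, it contains $\phi(c\cdot x)$ whenever $0\ne c\ge0$ and $\phi$ has relative risk aversion in $[0,\gamma]$.

**Definition 2 (Risk tolerance of the bounds).** On $J_k=\underline u_k(I_k)$, let $\kappa_k=\bar u_k\circ\underline u_k^{-1}$ and

$$\rho_k(v)=-\frac{\kappa_k'(v)}{\kappa_k''(v)}=\frac{\underline u_k'(x)}{\bar r_k(x)-\underline r_k(x)},\qquad v=\underline u_k(x).$$

If $\underline r_k=0$ and $\underline u_k(x)=x$, then $\rho_k=1/\bar r_k$ is the usual risk tolerance of the most risk-averse investor. For constant absolute or constant relative bounds, $\rho_k$ is affine.

## 3. Coupling characterization of dominance

Let $\bar I_k$ be $I_k$ together with any endpoint, possibly infinite, at which both $\underline u_k$ and $\bar u_k$ have finite limits.

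**Definition 3 (Bridge).** A bridge from $Y$ to $X$ is a random vector $Z\in\prod_k\bar I_k$, defined jointly with copies of $X$ and $Y$, such that $\underline u(Z)$ and $\bar u(Z)$ are integrable and, componentwise,

$$\mathbb E[\bar u(Z)\mid Y]\ge\bar u(Y),\qquad \mathbb E[\underline u(Z)\mid X]\le\underline u(X).\tag{3}$$

After seeing $Y$, the most risk-averse investor is willing to exchange it for $Z$. After seeing $X$, the least risk-averse investor is willing to keep it rather than take $Z$. Every investor in between therefore ranks $X$ above $Y$ (Lemma 1 in the appendix). The question is whether every case of dominance has this explanation.

### 3.1. One attribute

Let $F$ and $G$ be the distribution functions of $X$ and $Y$. Let $\psi$ be the unique absolutely continuous solution on $[a,b]$ of

$$\psi'=G-F+\min\{\underline r\psi,\ \bar r\psi\},\qquad\psi(a)=0.\tag{4}$$

Put $r^*=\bar r$ where $\psi<0$, and $r^*=\underline r$ elsewhere on $I$. Let $u^*$ be a utility with derivative $\exp(-\int_a^xr^*)$.

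**Theorem 1.** *Let $d=1$, and let $X$ and $Y$ have arbitrary distributions on $[a,b]$. The following are equivalent:*

*(i) $X\succeq_UY$;*

*(ii) $\psi(b)\ge0$;*

*(iii) there is a bridge from $Y$ to $X$.*

*When they hold, there is a bridge with values in $[a,b]$ whose distribution is given by*

$$\mathbb E\big(t-u^*(Z)\big)^+=\max\Big\{\mathbb E\big(t-u^*(X)\big)^+,\ \mathbb E\big(t-u^*(Y)\big)^+\Big\},\qquad t\in\mathbb R.\tag{5}$$

The equivalence of (i) and (ii) is a form of Meyer's test. The new content is (iii) and formula (5), which takes the larger of two lower partial moments on the scale of the worst-case investor.

**Example 1.** Let relative risk aversion lie between 0 and 2, so that $\underline u(x)=x$ and $\bar u(x)=-1/x$. On three equally likely states, take

$$X=(0.8,\,1.3,\,1.3),\qquad Z=(0.8,\,1.2,\,1.4),\qquad Y=(0.96,\,0.96,\,1.4).$$

Then $\mathbb E[Z\mid X]=X$ and $\mathbb E[1/Z\mid Y]=1/Y$, so $X\succeq_UY$. Neither bound can be dropped, since $X$ has both the lower minimum and the lower maximum.

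Because a bridge has only two steps, the ranking extends beyond expected utility.

**Corollary 1.** *Let $d=1$. Let $\succsim$ be any transitive relation on distributions on $[a,b]$ such that $W'\succsim W$ whenever $\mathbb E[\bar u(W')\mid W]\ge\bar u(W)$, and $W\succsim W'$ whenever $\mathbb E[\underline u(W')\mid W]\le\underline u(W)$. Then $X\succeq_UY$ implies $X\succsim Y$.*

Indeed, $X\succsim Z\succsim Y$. No independence, completeness or continuity is needed.

### 3.2. Several attributes

Equation (4) is specific to one attribute. With more attributes, the answer depends on the bounds.

**Theorem 2.** *Let $d\ge2$ and assume (1). The following are equivalent:*

*(i) every $\rho_k$ is convex;*

*(ii) for all finitely supported $X$ and $Y$ in $\prod_kI_k$, we have $X\succeq_UY$ if and only if there is a bridge from $Y$ to $X$.*

*If (i) fails, then (ii) fails for some $X$ and $Y$ with two values each.*

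The condition has a risk-sharing interpretation. The risk tolerance of a group is the sum of its members' tolerances (Wilson 1968). Under convexity, unequal wealth therefore cannot make a group less tolerant (Gollier 2001). This allows the favorable gambles to be taken first and the remaining risk to be removed afterwards, which is the order of the two steps in a bridge.

## 4. Optimization model and complexity

We now consider the problem

$$\max_{\lambda\in\Lambda}\ f(\lambda)\quad\text{subject to}\quad X_\lambda\succeq_UY.\tag{6}$$

### 4.1. An exact convex model

Let $\mathcal K_k\subset\mathbb R^3$ be the closure of

$$\{(\pi,v,w):\ \pi>0,\ v\ge\pi\underline u_k(z),\ w\le\pi\bar u_k(z)\text{ for some }z\in I_k\}.$$

It is a convex cone because $\kappa_k$ is concave.

**Theorem 3.** *Suppose that $d=1$ or that every $\rho_k$ is convex. Then $X_\lambda\succeq_UY$ if and only if there are $\pi_{tj},v_{tjk},w_{tjk}$ such that, for all $t,j,k$,*

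$$\sum_j\pi_{tj}=p_t,\qquad\sum_t\pi_{tj}=q_j,\tag{7a}$$

$$\sum_jv_{tjk}\le p_t\,\underline u_k(x_{tk}(\lambda)),\qquad\sum_tw_{tjk}\ge q_j\,\bar u_k(y_{jk}),\tag{7b}$$

$$(\pi_{tj},v_{tjk},w_{tjk})\in\mathcal K_k.\tag{7c}$$

*If every $\underline r_k\ge0$, these constraints are jointly convex in $(\lambda,\pi,v,w)$.*

The model has $O(n+dTT_b)$ variables and needs no grid. For constant absolute or relative bounds, each $\kappa_k$ is a power, exponential or logarithmic function up to affine changes. When these bounds are nonnegative, only power and exponential cones are needed. For example, take relative bounds $1<\underline\gamma<\bar\gamma$, with $\underline u=-x^{1-\underline\gamma}$ and $\bar u=-x^{1-\bar\gamma}$. Then (7c) reads

$$\pi\ge0,\quad w\le0,\quad -v\le(-w)^\theta\pi^{1-\theta},\qquad\theta=\frac{\underline\gamma-1}{\bar\gamma-1}.$$

For equally weighted historical returns, formula (5) gives a smaller model.

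**Corollary 2.** *Let $d=1$, $T_b=T$, $p_t=q_t=1/T$ and $y_1\le\dots\le y_T$. Let $S_m(\lambda)$ be the sum of the $m$ smallest numbers $\underline u(x_t(\lambda))$. Then $X_\lambda\succeq_UY$ if and only if there are $v_1,\dots,v_T\in[\underline u(a),\underline u(b)]$ with*

$$\sum_{s\le m}v_s\le S_m(\lambda),\qquad\sum_{s\ge m}\kappa(v_s)\ge\sum_{s\ge m}\bar u(y_s),\qquad m=1,\dots,T.$$

A sum of smallest entries has a standard linear representation. For $\underline r\ge0$, this model therefore needs only $2T$ nonlinear constraints, each involving a concave function of one variable.

### 4.2. The boundary of tractability

In this subsection all attributes share one fixed pair of bounds on an interval $I$. We call the bounds *computable* if the following can be evaluated to $\ell$ bits, in time polynomial in $\ell$ and the length of the argument:

- $\underline u$, $\bar u$ and their first two derivatives, on each compact subinterval;
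- the distance to $\mathcal K$.

Constant absolute or relative bounds with rational parameters are computable.

An instance consists of rational data, a linear objective $f$, and a rational $\varepsilon>0$ with $b+\varepsilon\in I$. To *solve* it is either to declare correctly that (6) is infeasible, or to return $\lambda\in\Lambda$ with

$$X_\lambda+\varepsilon\mathbf 1\succeq_UY\quad\text{and}\quad f(\lambda)\ge f(\lambda')-\varepsilon\ \text{ for all feasible }\lambda'.$$

Running time is measured in the binary length of the instance, which includes $d$ and $\log(1/\varepsilon)$.

**Theorem 4.** *Fix computable bounds that satisfy (1) and $\underline r\ge0$.*

*(i) For every fixed $[a,b]\subset I$, Problem (6) is solvable in polynomial time when $d=1$. If $\rho$ is convex, it is solvable in polynomial time with $d$ part of the input.*

*(ii) If $\rho$ is Lipschitz, twice continuously differentiable and not convex, then for some $[a,b]\subset I$, Problem (6) is NP-hard with $d$ part of the input. This holds even for $n=1$.*

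The set of feasible portfolios is convex in both cases. The difficulty in (ii) lies in comparing just two given outcomes. For $d=1$, Meyer's test could also serve as a separation oracle, so the main content of (i) concerns several attributes.

**Example 2.** Let $\underline r=0$ on $(0,\infty)$. First let the cap on relative risk aversion be $(3+2x)/(1+x)$, which falls from 3 to 2. Then

$$\bar u(x)=-\frac1x-\frac1{2x^2},\qquad\rho(x)=\frac x2-\frac14+\frac{3}{4(3+2x)}.$$

Here $\rho$ is convex, and the problem is solvable in polynomial time. Now let the cap be $(2+3x)/(1+x)$, which rises from 2 to 3. Then

$$\bar u(x)=-\frac1x+\log\Big(1+\frac1x\Big),\qquad\rho(x)=\frac x3+\frac19-\frac{2}{9(2+3x)}.$$

Here $\rho$ is strictly concave, and the multi-attribute problem is NP-hard.

The assumption $\underline r\ge0$ cannot simply be dropped.

**Proposition 1.** *If $\underline r(x_0)<0<\bar r(x_0)$ for some $x_0$, then for some $[a,b]$, Problem (6) is NP-hard already for $d=1$.*

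The proof uses only small smooth perturbations of the linear utility. It therefore also applies to the rules strictly between first and second degree of Müller et al. (2017) and Huang et al. (2020).

## 5. Discussion

A solution of (7) provides a certificate along with the portfolio. Its bridge can be checked using the two reference utilities alone. For one attribute, Corollary 1 shows that the guarantee also covers clients who do not maximize expected utility, provided that their attitudes to gambles lie between those of the reference investors.

The results have limits. For $d\ge2$, utilities must respect the bounds on the whole domain, and a bridge may leave $[a,b]^d$. The hardness proofs use exponentially small tolerances, so they do not exclude algorithms that are polynomial in $1/\varepsilon$. We do not impose prudence or decreasing absolute risk aversion, and we make no claim about out-of-sample performance.

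## 6. Conclusion

Dominance under two-sided bounds on risk aversion has a Rothschild–Stiglitz characterization with one intermediate lottery. For one attribute it holds for all continuous bounds, and it gives an exact convex description of the dominating portfolios when investors are risk averse. For several attributes, under (1), it holds on finite supports exactly when the risk tolerance of the bounds is convex. Under the regularity assumptions of Theorem 4, and unless P = NP, this is also exactly when the multi-attribute problem can be solved in polynomial time.

## Appendix A: Proofs

**Lemma 1.** *If $X$ and $Y$ take values in a compact subset of $\prod_kI_k$ and a bridge exists, then $X\succeq_UY$.*

*Proof.* Let $u\in U$. By concavity, at each $x$ there is a nondecreasing affine function $A_x$ of $\underline u(\cdot)$ with $A_x\ge u$ and equality at $x$. By convexity, at each $y$ there is a nondecreasing affine function $B_y$ of $\bar u(\cdot)$ with $B_y\le u$ and equality at $y$. Their coefficients can be chosen measurably and are bounded on compact sets. The inequality $B_y\le A_x$ extends to $\prod_k\bar I_k$ by continuity. By (3),

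$$\mathbb Eu(Y)\le\mathbb EB_Y(Z)\le\mathbb EA_X(Z)\le\mathbb Eu(X).\qquad\square$$

**Proof of Theorem 1.** Lemma 1 gives (iii)⇒(i).

(i)⇒(ii). The ratio $u^{*\prime}/\underline u'$ is nonincreasing and $u^{*\prime}/\bar u'$ is nondecreasing, so $u^*\in U$. By (4), $(u^{*\prime}\psi)'=u^{*\prime}(G-F)$. Hence

$$u^{*\prime}(x)\psi(x)=\int_a^x(G-F)\,u^{*\prime}=\mathbb E\big(u^*(x)-u^*(Y)\big)^+-\mathbb E\big(u^*(x)-u^*(X)\big)^+.\tag{8}$$

At $x=b$ the right side is $\mathbb Eu^*(X)-\mathbb Eu^*(Y)\ge0$.

(ii)⇒(iii). The right side of (5) is convex, vanishes for $t\le u^*(a)$, and has slope one for $t\ge u^*(b)$. It therefore defines a distribution on $[a,b]$, with distribution function $H$. Differentiating (5) and using (8), we have almost everywhere

$$H=G\text{ on }\{\psi>0\},\qquad H=F\text{ on }\{\psi<0\},\qquad H=F=G\text{ on }\{\psi=0\}.$$

Write $\psi^\pm=\max\{\pm\psi,0\}$. Equation (4) gives $(\underline u'\psi^+)'=\underline u'(H-F)$ and $(\bar u'\psi^-)'=-\bar u'(G-H)$ almost everywhere. Since $\psi^+(a)=\psi^-(b)=0$, for every $x\in[a,b]$,

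$$\mathbb E\big(\underline u(x)-\underline u(Z)\big)^+-\mathbb E\big(\underline u(x)-\underline u(X)\big)^+=\int_a^x(H-F)\underline u'=\underline u'(x)\psi^+(x)\ge0,$$

$$\mathbb E\big(\bar u(Z)-\bar u(x)\big)^+-\mathbb E\big(\bar u(Y)-\bar u(x)\big)^+=\int_x^b(G-H)\bar u'=\bar u'(x)\psi^-(x)\ge0.$$

Both differences are constant for thresholds beyond this range.

Strassen's theorem states that bounded variables with $\mathbb E(A-t)^+\le\mathbb E(B-t)^+$ for all $t$ can be coupled so that $\mathbb E[B\mid A]\ge A$ (Shaked and Shanthikumar 2007, Theorem 4.A.5). Apply it to $(\bar u(Y),\bar u(Z))$ and to $(-\underline u(X),-\underline u(Z))$. Joining the two couplings conditionally independently given $Z$ yields (3). □

For the remaining proofs, put $\kappa_k^*(\xi)=\max_v\{\kappa_k(v)-\xi v\}$ for $\xi>0$. By (1), the maximum is attained at $\iota_k(\xi)=(\kappa_k')^{-1}(\xi)$, and $(\kappa_k^*)'=-\iota_k$. Every point of $\mathcal K_k$ satisfies

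$$w\le\xi v+\pi\kappa_k^*(\xi)\qquad\text{for all }\xi>0.\tag{9}$$

**Lemma 2.** *For finitely supported outcomes, (7) is feasible if and only if a bridge exists.*

*Proof.* By (9), the points of $\mathcal K_k$ with $\pi=0$ satisfy $v\ge0\ge w$, and all such points belong to $\mathcal K_k$.

The points with $\pi>0$ are those with $v\ge\pi\underline u_k(z)$ and $w\le\pi\bar u_k(z)$ for some $z\in\bar I_k$. To see this, note that along a convergent sequence $\underline u_k(z)$ is bounded above and $\bar u_k(z)$ is bounded below. Since $\bar u_k\le\underline u_k+\kappa_k^*(1)$, both are bounded, so a subsequence of the $z$ converges in $\bar I_k$.

Given a solution of (7), draw $(t,j)$ with probability $\pi_{tj}$ and let $Z_k$ be the corresponding $z$. Dropping the terms with $\pi_{tj}=0$ preserves (7b), so (3) holds.

Conversely, given a bridge, draw scenario labels for $X$ and $Y$, using independent randomization among scenarios with equal outcomes. Let $\pi_{tj}$ be the probability of the labels $(t,j)$. Let $v_{tjk}$ and $w_{tjk}$ be the integrals of $\underline u_k(Z_k)$ and $\bar u_k(Z_k)$ over that event. Then (7a) and (7b) hold, and (7c) holds because $\mathcal K_k$ is a closed convex cone. □

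In Lemma 3 and in the proofs of Theorems 2 and 4(ii), we measure outcomes on the scale $v=\underline u(x)\in\prod_kJ_k$. On this scale, $U$ consists of the nondecreasing concave functions of $v$ that are convex in $\kappa(v)=(\kappa_k(v_k))_k$.

**Lemma 3.** *Suppose that every $\rho_k$ is convex. Consider finitely many functions $A_t(v)=\alpha_t+\xi_t\cdot v$ and $B_j(v)=\beta_j+\eta_j\cdot\kappa(v)$, where $\xi_t$ and $\eta_j$ have positive entries. If $B_j\le A_t$ for all $t,j$, then some $u\in U$ satisfies $\max_jB_j\le u\le\min_tA_t$.*

*Proof.* For $\xi\in(0,\infty)^d$, define

$$B_j^*(\xi)=\max_v\{B_j(v)-\xi\cdot v\}=\beta_j+\sum_k\eta_{jk}\kappa_k^*(\xi_k/\eta_{jk}).$$

Let $M=\max_jB_j^*$ and $u(v)=\inf_\xi\{M(\xi)+\xi\cdot v\}$. This function is concave and nondecreasing, and $u\ge B_j$. Also $M(\xi_t)\le\alpha_t$, so $u\le A_t$. It remains to find, at each point $v^0$, a function $B=\beta+\eta\cdot\kappa$ with $B\le u$ and $B(v^0)=u(v^0)$.

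The $k$th partial derivative of $B_j^*(\xi)+\xi\cdot v^0$ is $v_k^0-\iota_k(\xi_k/\eta_{jk})$. For all $j$, it is negative when $\xi_k$ is small and positive when $\xi_k$ is large. Thus the infimum defining $u(v^0)$ is attained at some $\xi^0\in(0,\infty)^d$. By optimality, there are convex weights $\theta_j$, supported where $B_j^*(\xi^0)=M(\xi^0)$, with

$$v_k^0=\sum_j\theta_j\,\iota_k(\xi_k^0/\eta_{jk})\qquad\text{for all }k.$$

Set $\eta_k=\xi_k^0/\kappa_k'(v_k^0)$, and choose $\beta$ so that $B^*(\xi^0)=M(\xi^0)$. Then $B(v^0)=u(v^0)$.

Fix $k$ and define

$$z_j(s)=\iota_k(\xi_k^0e^{-s}/\eta_{jk}),\qquad z(s)=\iota_k(\xi_k^0e^{-s}/\eta_k),\qquad\bar z=\sum_j\theta_jz_j.$$

The functions $z_j$ and $z$ all solve $\dot z=\rho_k(z)$, and $\bar z(0)=z(0)$. Convexity gives $\dot{\bar z}\ge\rho_k(\bar z)$. The increasing function $-\log\kappa_k'$ has derivative $1/\rho_k$. It therefore grows at rate at least one along $\bar z$, and at rate exactly one along $z$. Hence $\bar z\ge z$ for $s\ge0$, and $\bar z\le z$ for $s\le0$.

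The function $\sum_j\theta_jB_j^*-B^*$ is separable, and its $k$th partial derivative at $\xi_k=\xi_k^0e^{-s}$ is $z(s)-\bar z(s)$. It is therefore minimized at $\xi^0$, where it vanishes. Thus $B^*\le M$, which implies $B\le u$. □

**Proof of Theorem 2.** (i)⇒(ii). By Lemmas 1 and 2, it suffices to show that dominance fails when (7) is infeasible. Let $x_t$ and $y_j$ be the values of $X$ and $Y$.

Map the closed cone defined by (7c) to the four families of sums on the left of (7a) and (7b). If all these sums vanish, then $\pi=0$, so $v\ge0\ge w$, and then $v=w=0$. A linear image of a closed convex cone that meets the kernel only at zero is closed (Rockafellar 1970, Theorem 9.1). By infeasibility, the vector of right-hand sides lies outside this image.

Separation gives $\alpha_t,\beta_j,\xi_t,\eta_j$ such that

$$\sum_{t,j}\big[(\alpha_t-\beta_j)\pi_{tj}+\xi_t\cdot v_{tj}-\eta_j\cdot w_{tj}\big]\ge0$$

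on the cone, while $\sum_tp_tA_t(x_t)<\sum_jq_jB_j(y_j)$ in the notation of Lemma 3. Points with $\pi=0$ show that $\xi_t,\eta_j\ge0$. Points with a single nonzero block $(1,v,\kappa(v))$ show that $B_j\le A_t$.

For small $\delta>0$, add $\delta\sum_k\kappa_k(v_k)$ to each $B_j$ and $\delta\sum_k(v_k+\kappa_k^*(1))$ to each $A_t$. This makes all slopes positive and preserves both $B_j\le A_t$ and the strict inequality. Lemma 3 now gives $u\in U$ with $\mathbb Eu(X)<\mathbb Eu(Y)$.

(ii)⇒(i). Suppose that $\rho_1$ is not convex. For $k=1,2$, choose $m_k$ and $\beta_k$ with $m_k\pm\beta_k\in J_k$ and $\beta_1>0>\beta_2$. Put

$$\bar\rho_k=\tfrac12\big[\rho_k(m_k+\beta_k)+\rho_k(m_k-\beta_k)\big].$$

A continuous nonconvex function is not midpoint convex, so we can arrange $\bar\rho_1<\rho_1(m_1)$. With uniform signs $\sigma,\sigma'$ and small $s_k>0$, define

$$Y_k=m_k+\sigma'\beta_k,\qquad\kappa_k(X_k)=\kappa_k(m_k)+\sigma s_k\kappa_k'(m_k).$$

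For $k>2$, let $X_k=Y_k=m_k$ be constant. Jensen's inequality gives $\mathbb Eu(Y)\le u(m)\le\mathbb Eu(X)$ for all $u\in U$.

Suppose that a bridge exists, and let $\omega=\mathbb E[\sigma\sigma']$ under its joint distribution. Fix $k\in\{1,2\}$ and drop it from the notation. A second-order expansion of $\kappa^*$ gives

$$\sup_z\Big\{\frac{\kappa(z)-\kappa(y)}{\kappa'(y)}-(1-\theta)(z-y)\Big\}=\frac{\theta^2\rho(y)}2+o(\theta^2).$$

Apply this with $y=Y$, $z=Z$ and $\theta=\sigma s/\bar\rho$. Using (3) and $X=m+\sigma s+s^2/(2\rho(m))+o(s^2)$, we obtain

$$0\le\mathbb E\Big[\Big(1-\frac{\sigma s}{\bar\rho}\Big)(X-Y)\Big]+\frac{s^2}{2\bar\rho}+o(s^2)=\frac{s\,\omega\beta}{\bar\rho}+\frac{s^2}2\Big(\frac1{\rho(m)}-\frac1{\bar\rho}\Big)+o(s^2).$$

The error bounds do not depend on the bridge. For $k=1$, a fixed small $s_1$ forces $\omega\ge\omega_0$ for some $\omega_0>0$. For $k=2$, the inequality forces $\omega\le O(s_2)$. No bridge exists once $s_2$ is small enough. □

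**Proof of Theorem 3.** Combine Theorems 1 and 2 with Lemma 2. If $\underline r_k\ge0$, then $\underline u_k$ is concave, so (7b) is convex. □

**Proof of Corollary 2.** If dominance holds, the function $H$ in the proof of Theorem 1 takes only values that are multiples of $1/T$. Thus $Z$ has $T$ equally likely values $z_1\le\dots\le z_T$. For uniform distributions on $T$ points, the increasing concave order compares the sums of the smallest entries, and the increasing convex order compares the sums of the largest. This gives the stated inequalities with $v_s=\underline u(z_s)$.

Conversely, sorting the $v_s$ preserves both families of inequalities. Let $Z$ be uni form on the points $\underline u^{-1}(v_s)$. The same two orders give $\mathbb Eu(X_\lambda)\ge\mathbb Eu(Z)\ge\mathbb Eu(Y)$ for all $u\in U$. □

**Proof of Theorem 4(i).** Consider a solution of (7), and fix $k$ and $\xi\in\{1,2\}$. By (9), the numbers $\xi v_{tjk}-w_{tjk}+\pi_{tj}\kappa^*(\xi)$ are nonnegative. By (7a) and (7b), their sum is at most $\xi\underline u(b)-\bar u(a)+\kappa^*(\xi)$. Using both values of $\xi$ bounds every $|v_{tjk}|$ and $|w_{tjk}|$ by a constant.

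Let $\mathcal P$ be the rational polytope defined by this bound, $\lambda\in\Lambda$, $\pi\ge0$ and (7a). Let $V$ be the sum of the violations of (7b) and the distances to the cones in (7c). This function is convex, Lipschitz and computable. The ellipsoid method minimizes it over a rational polytope to any accuracy, in time polynomial in the data and the number of digits (Grötschel et al. 1988, Section 4.3).

Fix $b<b'<b''$ in $I$. For the constant outcome $b''\mathbf 1$, take

$$\pi_{tj}=p_tq_j,\qquad v_{tjk}=\pi_{tj}(\underline u(b')+c),\qquad w_{tjk}=\pi_{tj}(\bar u(b')-c),$$

with a small constant $c>0$. This point satisfies (7a). For a constant $c'>0$, it has slack at least $M=c'\min p_tq_j$ in (7b), and distance at least $M$ from the boundary of each cone.

Put $\omega=\min\{1,\varepsilon/(b''-a)\}$. Take any point of $\mathcal P$ with $V\le\omega M$, and mix it with the point above using weights $1-\omega$ and $\omega$. By convexity, the mixture satisfies (7) for the outcome $(1-\omega)X_\lambda+\omega b''\mathbf 1\le X_\lambda+\varepsilon\mathbf 1$. Hence $X_\lambda+\varepsilon\mathbf 1\succeq_UY$.

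For a level $\ell$, minimize $V$ over $\mathcal P\cap\{f\ge\ell\}$ to accuracy $\omega M/4$. This either finds a point with $V\le\omega M$ or shows that no feasible portfolio reaches $\ell$. Bisection on $\ell$ completes the algorithm. □

**Proof of Theorem 4(ii).**

*Step 1: the source problem.* Let $C$ be a rational symmetric $m\times m$ matrix, $m\ge2$, with unit diagonal and entries in $[-1,1]$. It is NP-hard to decide whether $C$ belongs to

$$\mathcal C=\operatorname{conv}\{\mu\mu^\top:\mu\in\{\pm1\}^m\}.$$

This is the membership problem for the cut polytope, or equivalently the correlation polytope (Pitowsky 1991, Deza and Laurent 1997).

If $C\notin\mathcal C$, then $C$ violates a facet inequality whose integer coefficients have polynomial length. Moving the constant term to the diagonal, shifting and rescaling gives a matrix $D$ with

$$\sum_{i,l}|D_{il}|\le1,\qquad\mu^\top D\mu\ge\gamma\ \text{ on }\{\pm1\}^m,\qquad\sum_{i,l}D_{il}C_{il}\le-\gamma.\tag{10}$$

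Here $\gamma\in(0,1]$ is a rational of polynomial length that can be computed from the size of $C$ alone.

*Step 2: normalization.* We have $\rho''<0$ at $\underline u(x_0)$ for some rational $x_0$. After positive affine changes of the reference utilities, this point is $0$, with $\kappa(0)=0$ and $\kappa'(0)=\rho(0)=1$. Fix rationals $c,h_0\in(0,1]$ such that $[-h_0,h_0]\subset J$ and

$$\rho(t)+\rho(-t)\le2-2ct^2\qquad\text{for }|t|\le h_0.\tag{11}$$

Fix an integer $K\ge1$ such that $\rho$ is $K$-Lipschitz and $\rho\le K$ on $[-h_0,h_0]$. Define

$$h=\frac{h_0}m,\quad\beta=\frac{ch^2\gamma^3}{96m^6},\quad\eta=\frac\beta{8Km},\quad R=c_1\eta^2,\quad s=c_2\eta^3,\quad\nu=\frac{s\gamma}{96m^5},\quad\zeta=ch^2\gamma\nu.$$

The positive rationals $c_1$ and then $c_2$ are chosen sufficiently small. They, and the constants in $O(\cdot)$ below, depend only on the bounds. All these parameters have polynomial length.

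*Step 3: the instance.* Use $d=m+2m^2$ attributes, indexed by $l$ and by $(j,l,\pm)$ for $j,l=1,\dots,m$. For $\mu,\phi,z\in\mathbb R^m$, define two vectors in $\mathbb R^d$:

- $y(\mu,\phi)$ has entry $h\mu_l$ at $l$ and entry $\pm h\phi_l$ at $(j,l,\pm)$;
- $Lz$ has entry $0$ at $l$ and entry $z_j$ at $(j,l,\pm)$.

The range $\mathcal V$ of $y$ is orthogonal to the range of $L$, and $L^\top L=2m\,\mathrm{Id}$. Let $\Pi=LL^\top/(2m)$ be the projection onto the range of $L$.

Let $Y$ be uniform on the $2m$ points $y(\pm me_l,\,me_l-\mathbf 1)$, and let $P$ be their convex hull. On $P$ we have $|\mu_l|\le1+\phi_l\le m$, so all entries lie in $[-h_0,h_0]$. Moreover, $P$ contains $y(\mu,0)$ for every $\mu\in[-1,1]^m$.

Put $\theta^i=e_i-\mathbf 1/m$ and

$$z_j^i=\kappa^{-1}(s\theta_j^i)=s\theta_j^i+\tfrac12s^2(\theta_j^i)^2+O(s^3).\tag{12}$$

With $C_i$ the $i$th column of $C$, let $x^{i\sigma}=y(\sigma C_i,0)$. Let $X$ be uniform on the points $x^{i\sigma}+Lz^i$, for $i=1,\dots,m$ and $\sigma=\pm1$.

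*Step 4: if $C\in\mathcal C$, then $X\succeq_UY$.* Choose a random sign vector $\mu$, distributed like $-\mu$, with $\mathbb E\mu\mu^\top=C$. Let $W=y(\mu,0)$, and let $i$ be an independent uniform index. We use three facts:

- The point $y(\mu_ime_i,me_i-\mathbf 1)$ is distributed like $Y$ and has conditional mean $W$ given $\mu$.
- $\mathbb E[\kappa(W+Lz^i)\mid W]=\kappa(W)$.
- $\mathbb E[W+Lz^i\mid i,\ \mu_i=\sigma]=x^{i\sigma}+Lz^i$.

Three applications of Jensen's inequality give, for all $u\in U$,

$$\mathbb Eu(Y)\le\mathbb Eu(W)\le\mathbb Eu(W+Lz^i)\le\mathbb Eu(X).$$

*Step 5: a utility for the case $C\notin\mathcal C$.* For $y=y(\mu,\phi)\in\mathcal V$, define

$$g_i(y)=\min_{\sigma=\pm1}\{1+\phi_i-\sigma\mu_i+\sigma(D\mu)_i\}.$$

Each $g_i$ is concave and $(3/h)$-Lipschitz, and $|g_i|\le3m$ on $P$.

For $y\in P$, let $\sigma_i$ attain these minima and put $\delta_i=1+\phi_i-\sigma_i\mu_i\ge0$. Then $|\mu_i-\sigma_i|\le\delta_i+|\phi_i|$. By (10), $\sum_i\sigma_i(D\mu)_i\ge\gamma-\max_i(\delta_i+|\phi_i|)$. This gives the first of the following inequalities, and the last part of (10) gives the second:

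$$\sum_ig_i(y)\ge\gamma-|\phi|\ge-\frac{|\phi|^2}\gamma\quad(y\in P),\qquad\quad\sum_ig_i(x^{i\sigma})\le-\gamma.\tag{13}$$

Here and below $|\cdot|$ is the Euclidean norm.

For $\xi\in\mathbb R^d$, put $\alpha=L^\top\xi/(2m)$ and

$$\ell_j(\xi)=\alpha_j+\nu\log\sum_le^{-\alpha_l/\nu}.$$

Then $\ell_j$ exceeds $\alpha_j-\min_l\alpha_l$ by an amount in $[0,\nu\log m]$, and $|\nabla\ell_j|\le1$. All $\ell_j$ have the same Hessian, which lies between $0$ and $\Pi/(2m\nu)$.

On the ball $|\xi|<R$, let $\Theta(\xi)=\vartheta(|\xi|^2)$. Here $\vartheta$ is $C^2$, convex and nondecreasing, vanishes on $[0,R^2/4]$, and tends to infinity at $R^2$. Then

$$\nabla^2\Theta\succeq2\vartheta'\,\mathrm{Id}\succeq(|\nabla\Theta|/R)\,\mathrm{Id}.$$

Set $Q=(1+2K\eta)\Pi+(3K/\eta)(\mathrm{Id}-\Pi)$. For $y\in P$, define

$$\Gamma_y(\xi)=\tfrac12\xi^\top Q\xi+\Theta(\xi)+\zeta\sum_j\ell_j(\xi)g_j(y),$$

$$u_y(v)=\min_{|\xi|<R}\{(\mathbf 1-\xi)\cdot v+\xi\cdot y+\Gamma_y(\xi)\},\qquad u(v)=\max_{y\in P}u_y(v).$$

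Since $\ell_j\ge0$, the function $u_y(v)$ is jointly concave in $(v,y)$. Thus $u$ is concave. It is also nondecreasing and 2-Lipschitz in each coordinate.

*Step 6: $u\in U$.* Maxima preserve convexity in $\kappa(v)$, so it suffices to prove this property for each $u_y$. Let $N=\operatorname{diag}(\rho(y_k))$. By (11), $\Pi N\Pi=\bar\rho\,\Pi$ with $\bar\rho\le1-ch^2|\phi|^2/m$. The Cauchy–Schwarz inequality gives

$$N\preceq(1+\eta)\bar\rho\,\Pi+(1+1/\eta)K(\mathrm{Id}-\Pi).$$

By (13), the Hessian of the last term of $\Gamma_y$ is at least

$$-\frac{\zeta|\phi|^2}{2m\nu\gamma}\,\Pi\succeq-\frac{ch^2|\phi|^2}{m}\,\Pi.$$

Combining these bounds yields

$$\nabla^2\Gamma_y\succeq N+\big(\eta+|\nabla\Theta|/R\big)\,\mathrm{Id}.\tag{14}$$

Hence the minimizer $\xi$ defining $u_y(v)$ is unique and satisfies $v-y=\nabla\Gamma_y(\xi)$. By the inverse function theorem, $u_y$ is $C^2$, with $\nabla u_y=\mathbf 1-\xi$ and $-\nabla^2u_y=(\nabla^2\Gamma_y)^{-1}$. Also

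$$|v-y|\le3KR/\eta+3m^2\zeta+|\nabla\Theta|.$$

For $v\in J^d$ and small $c_1,c_2$, it follows that

$$\frac{\rho(v_k)}{1-\xi_k}\le\rho(y_k)+2KR+2K|v-y|\le\rho(y_k)+\eta+\frac{|\nabla\Theta|}R.$$

Together with (14), this gives $-\nabla^2u_y\preceq\operatorname{diag}(\partial_ku_y/\rho(v_k))$. By the chain rule, $u_y$ is convex in $\kappa(v)$.

*Step 7: $u$ prefers $Y$.* For $y\in P$, using $Q\succeq\mathrm{Id}$ and $\zeta\le\nu$,

$$u(y)-\mathbf 1\cdot y\ge\min_\xi\Gamma_y(\xi)\ge\min_{t\ge0}\Big\{\frac{t^2}2-3m^2\zeta(2t+\nu\log m)\Big\}\ge-21m^4\zeta\nu.\tag{15}$$

Now fix $(i,\sigma)$ and write $x=x^{i\sigma}$. On $\mathcal V$, consider the concave function

$$\Phi(y)=\zeta\sum_j\ell_j(sL\theta^i)g_j(y).$$

The weight $\ell_j(sL\theta^i)$ exceeds $s\mathbf 1_{\{j=i\}}$ by an amount between $0$ and $\nu\log m\le s$. Therefore

$$\Phi(x)\le\zeta sg_i(x)+3m^4\zeta\nu.$$

Moreover, $\Phi$ has a supergradient $\chi\in\mathcal V$ at $x$, with $|\chi|\le6m\zeta s/h\le6s^2$.

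Take $\xi=sL\theta^i-\chi$. For small $c_2$ we have $|\xi|\le R/2$, so $\Theta(\xi)=0$. By orthogonality, $\ell_j(\xi)=\ell_j(sL\theta^i)$, and $\xi\cdot(y-x)+\Phi(y)\le\Phi(x)$ for every $y\in P$. Using this same $\xi$ in every $u_y$ gives

$$u(x+Lz^i)\le\mathbf 1\cdot x+\mathbf 1\cdot Lz^i-\xi\cdot Lz^i+\tfrac12\xi^\top Q\xi+\Phi(x).$$

By (12), up to errors $O(m^2s^3+s^4/\eta)$, the three middle terms are

$$ms^2|\theta^i|^2,\qquad-2ms^2|\theta^i|^2,\qquad(1+2K\eta)ms^2|\theta^i|^2.$$

Both $Y$ and the points $x^{i\sigma}$ have mean zero. Averaging, and using (13) and (15), we obtain

$$\mathbb Eu(X)-\mathbb Eu(Y)\le-\frac{\zeta s\gamma}m+24m^4\zeta\nu+2Km\eta s^2+O(m^2s^3+s^4/\eta).$$

The first three terms equal $-\beta s^2$, $\beta s^2/4$ and $\beta s^2/4$. The last is at most $\beta s^2/4$ for small $c_2$. Hence

$$\mathbb Eu(X)-\mathbb Eu(Y)\le-\beta s^2/4.$$

*Step 8: rounding.* Return to the original scale by applying $\underline u^{-1}$. All outcomes lie in a fixed compact subinterval of $I$ and can be approximated in polynomial time by bisection. Take $\varepsilon=c_3\beta s^2/d$ with a small rational constant $c_3>0$. Round the outcomes of $X$ up, and those of $Y$ down, to rationals within $\varepsilon$.

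If $C\in\mathcal C$, dominance is preserved. If $C\notin\mathcal C$, the Lipschitz bounds on $u$ and $\underline u$ show that even $X+\varepsilon\mathbf 1$ fails to dominate $Y$. Solving (6) with $X$ as the only asset therefore decides whether $C\in\mathcal C$. □

**Proof of Proposition 1.** We reduce from the NP-complete problem PARTITION: given positive integers $w_1,\dots,w_m$ with sum $W$, is some sign vector orthogonal to $w$? Take $x_0$ and $h_0>0$ rational, with $\underline r<0<\bar r$ on $[x_0-2h_0,x_0+2h_0]$. Put $h=h_0/m$.

Associate with $\xi\in w^\perp$ the outcome that pays $x_0\pm h\xi_l$ in $2m$ equally likely scenarios. The base assets correspond to the orthogonal projections of $\pm me_l$ onto $w^\perp$. Their convex hull contains every sign vector in $w^\perp$. Let $Y=x_0\pm h$ with equal probabilities. If a partition exists, some portfolio is distributed like $Y$ and is feasible.

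Otherwise, every $\xi\in w^\perp$ has a coordinate at distance at least $1/W$ from $\{\pm1\}$. For a small rational constant $c>0$, the function

$$u(x)=x-c\big((x-x_0)^2-h^2\big)^2$$

has $0<u'\le2$ and respects the bounds on the interval above. It therefore extends to a member of $U$. Every portfolio has mean $x_0$, so $\mathbb Eu(X_\lambda)-\mathbb Eu(Y)\le-ch^4/(mW^2)$. With $\varepsilon=ch^4/(4mW^2)$, no $X_\lambda+\varepsilon$ dominates $Y$. □
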